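# Learning Rates of VC Classes: A Quadratic Law for Local Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhivotovskiy and Hanneke bound the risk of empirical risk minimization (ERM) in terms of a fixed point $\gamma(n)$ of the local empirical entropy. We determine, up to absolute constant factors, all functions of the sample size $n\ge d$ that occur as $\gamma(n)$ for a class of VC dimension $d\ge2$ and star number $\mathbf s$. They are the functions $\psi(\log\frac{n\wedge\mathbf s}{d})$, where $\psi$ is nondecreasing, $d\vee t\le\psi(t)\le dt$, and $\psi(t)/t^2$ is nonincreasing. The last condition is a new lower bound, derived from a quadratic version of the Sauer–Shelah lemma. Classes built from cliques of random graphs show that there is no further restriction. The same functions, divided by $n$, are the possible worst-case expected risks of ERM in the realizable case. With constants depending on the margin $h\in(0,1)$, they are also the possible minimax expected excess risks under bounded noise.

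## 1 Introduction

The VC dimension $d$ determines the optimal learning rate in the realizable and agnostic cases. It determines neither the rate under bounded noise nor the rate of ERM in the realizable case. For these two problems Zhivotovskiy and Hanneke [19] introduced the fixed point $\gamma(n)$ of the local empirical entropy. They proved that
$$
d+\log(n\wedge\mathbf s)\ \lesssim\ \gamma(n)\ \lesssim\ d\log\Big(\frac nd\wedge\mathbf s\Big),\tag{1}
$$
where $\mathbf s$ is the star number. Hanneke [8] obtained similar bounds for the risks themselves, with $\mathbf s/d$ in place of $\mathbf s$ in the realizable upper bound. The two sides of (1) can differ by a factor $d$, and examples in [19] show that $d$ and $\mathbf s$ do not locate a class between them.

This leaves open what can happen inside the gap. Can a class be as easy as (1) allows at one sample size, and as hard as it allows at a moderately larger one? Would a few more combinatorial parameters close the gap? Later classifications of learning curves [5, 9] do not answer these questions, since they fix the distribution and let $n$ tend to infinity. Here the distribution may depend on $n$, and the constants may not depend on the class.

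We give the complete list of possibilities. The main new restriction is that, for every class with $d\ge2$ and all $d\le n\le N$,
$$
\gamma(n)\ \gtrsim\ \left(\frac{\log(n/d)}{\log(N/d)}\right)^{2}\gamma(N).
$$
Thus hardness at one sample size forces hardness at all smaller ones. The exponent $2$ is optimal: a class of cliques in a graph has rate $(d+\log^2n)/n$ over an exponentially long range of $n$. More generally, every curve is attained, up to constants, if it obeys this inequality and (1), is nondecreasing, and stops growing at $n=\mathbf s$. All our statistical results are in expectation. The paper proceeds as follows.

- Section 2 fixes the notation and states the earlier results that we use.
- Section 3 reduces fixed points and risks to a counting problem. Its two lemmas are proved in the appendix.
- Section 4 proves the quadratic inequality.
- Section 5 contains the main theorem and the construction of a class with a prescribed rate.
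- Section 6 gives an example, shows that finitely many integer parameters cannot close the gap in (1), and estimates the trace function of set systems.
- Section 7 discusses related work and open questions.

## 2 Notation and Previous Results

We follow the conventions of [19], including its measurability assumption. Thus $\log x=\ln(x\vee e)$, and $\lesssim$, $\gtrsim$, $\simeq$ hide absolute constants. A subscript $h$ allows the constants to depend on $h$. We write $[n]=\{1,\dots,n\}$.

Let $\mathcal F$ be a class of classifiers $\mathcal X\to\{-1,1\}$ of VC dimension $2\le d<\infty$, with growth function $\mathcal S_{\mathcal F}(n)$. Its *star number* $\mathbf s\in[d,\infty]$ is the supremum of the sizes of finite sets $U\subseteq\mathcal X$ with the following property: for some $f_0\in\mathcal F$ and every $x\in U$, some member of $\mathcal F$ differs from $f_0$ on $U$ exactly at $x$.

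The risk of $f$ is $R(f)=P(f(X)\ne Y)$, and $R_n(f)$ is its empirical risk. For $h\in(0,1]$, the set $\mathcal P(h,\mathcal F)$ consists of the distributions whose Bayes classifier $f^*$ lies in $\mathcal F$ and which satisfy $|\mathbb E[Y\mid X]|\ge h$ almost surely. We study the worst-case risk of ERM in the realizable case, and the minimax excess risk over all learners $\tilde f$:
$$
\mathcal E(n)=\sup_{P\in\mathcal P(1,\mathcal F)}\mathbb E\sup_{f\in\mathcal F:\,R_n(f)=0}R(f),
\qquad
\mathcal R_h(n)=\inf_{\tilde f}\sup_{P\in\mathcal P(h,\mathcal F)}\mathbb E\big(R(\tilde f)-R(f^*)\big).
$$

**Definition 1** ([19]). Let $\mathcal M^{\rm loc}(\gamma,n,h)$ be the largest size of an $\varepsilon/2$-packing of a Hamming ball of radius $\varepsilon/h$ in $\mathcal F$. The maximum is over the points $x_1,\dots,x_n$ defining the distance (repetitions are allowed), the center $f_0\in\mathcal F$, and $\varepsilon\ge\gamma$. Put
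$$
\gamma^{\rm loc}_{h,h}(n)=\max\{\gamma\in\mathbb N:\ h\gamma\le\log\mathcal M^{\rm loc}(\gamma,n,h)\},
\qquad \gamma(n)=\gamma(n,\mathcal F)=\gamma^{\rm loc}_{1,1}(n).
$$

For $n\ge d$, the main theorem of [19] gives
$$
n\mathcal E(n)\lesssim\gamma(n),\qquad n\mathcal R_h(n)\lesssim_h\gamma^{\rm loc}_{h,h}(n)+d.\tag{2}
$$
It is stated there for $h>\sqrt{d/n}$. In the remaining range $n\le d/h^2$, and (2) holds because risks are at most $1$. The classical lower bounds [14] give, for $n\ge d$,
$$
n\mathcal E(n)\gtrsim d,\qquad n\mathcal R_h(n)\gtrsim d.\tag{3}
$$
In the realizable case, let $\Delta_n$ be the set of points at which two classifiers consistent with the sample disagree. Hanneke [8] proved that
$$
\mathbb E P_X(\Delta_n)\le\frac{\mathbf s}{n+1}.\tag{4}
$$

The *traces* of a family of sets $\mathcal A$ on a set $U$ are the distinct sets $A\cap U$ with $A\in\mathcal A$. By the Sauer–Shelah lemma [18], a family of VC dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d$ points. A family is *down-closed* if it contains all subsets of its members.

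**Lemma 2** (Alon [1], Frankl [7]). *For every family of subsets of a finite set there is a down-closed family of the same cardinality which has at most as many traces on every subset.*

## 3 Preliminaries on Local Growth Functions

It will be easier to count classifiers near a center than to pack them. Counts of this kind appear as local growth functions in [17], and as shallow-cell complexity in work on packings and nets [13, 16].

**Definition 3.** For $U\subseteq\mathcal X$ and $f_0\in\mathcal F$, count the distinct sets $\{x\in U:f(x)\ne f_0(x)\}$, $f\in\mathcal F$, that have at most $k$ elements. Let $\Lambda_k(n)$ be the natural logarithm of the largest such count with $|U|\le n$. Put $\Lambda=\Lambda_{64d}$.

The function $\Lambda$ is nondecreasing. A shattered set, a star and the Sauer–Shelah lemma show that, for $n\ge d$,
$$
(d\ln2)\vee\ln\big(1+(n\wedge\mathbf s)\big)\ \le\ \Lambda(n)\ \le\ 2d\log(n/d).\tag{5}
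$$

**Proposition 4.** *For $n\ge d$ and $h\in(0,1)$,*
$$
\Lambda(n)\simeq\gamma(n)\simeq n\mathcal E(n)\simeq_h n\mathcal R_h(n).
$$

We use this proposition to translate counting statements into statistical ones. The relation $\gamma(n)\simeq n\mathcal E(n)$ is the in-expectation form of a hypothesis in [19, Section 8]. The proof rests on two lemmas, which are proved in the appendix.

**Lemma 5.** *For $n\ge d$ and $h\in(0,1]$ we have $h\gamma^{\rm loc}_{h,h}(n)\lesssim\Lambda_{64d/h}(n)$.*

**Lemma 6.** *For $n,k\ge d$ and $h\in(0,1)$ we have $\Lambda_k(n)\lesssim n\mathcal E(n)+k$ and $\Lambda_k(n)\lesssim_h n\mathcal R_h(n)+k$.*

**Proof of Proposition 4.** The lemmas, (2) and (3) give
$$
\gamma(n)\lesssim\Lambda(n)\lesssim n\mathcal E(n)\lesssim\gamma(n),
$$
$$
\Lambda(n)\lesssim_h n\mathcal R_h(n)\lesssim_h\Lambda_{64d/h}(n)\lesssim_h n\mathcal E(n).\qquad\blacksquare
$$

## 4 A Lower Bound Across Sample Sizes

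The Sauer–Shelah lemma bounds the size of a family through its traces on $d+1$ points. The next theorem also uses the traces at an intermediate scale.

**Theorem 7.** *Let $1\le d\le n\le N$. Let $\mathcal A$ be a family of VC dimension at most $d$ on at most $N$ points. If $\mathcal A$ has at most $e^g$ traces on every set of at most $n$ points, then*
$$
\ln|\mathcal A|\ \lesssim\ \left(\frac{\log(N/d)}{\log(n/d)}\right)^2(g+d).
$$

Write $t=\log(n/d)$ and $T=\log(N/d)$. We will identify a random member of $\mathcal A$ in $O(T/t)$ rounds, each of which reveals $O(gT/t)$ nats. A round is a query procedure in the spirit of Kleitman and Winston [12].

**Proof.** If $n<16d$, the claim follows from the Sauer–Shelah lemma. Assume $n\ge16d$ and put $K=\sqrt{n/(2d)}$, so that $t/3\le\ln K\le t$. By Lemma 2 we may assume that $\mathcal A$ is down-closed. Its members then have at most $d$ elements.

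Let $\mathcal A_V=\{A\in\mathcal A:A\subseteq V\}$, and for real $v$ let $G(v)=\max_{|V|\le v}\ln|\mathcal A_V|$. Then $G(n)\le g$. We claim that
$$
G(v)\le G(v/K)+\frac{gT}{\ln K}\qquad\text{for }n<v\le N.\tag{6}
$$

Fix $V$ with $|V|\le v$. We may assume $|V|>n$, since otherwise $\ln|\mathcal A_V|\le g$. Order the points of $V$ and set
$$
\theta=\frac{dK}{v},\qquad\lambda=K\theta=\frac n{2v}<1.
$$
Let $A$ be uniform on $\mathcal A_V$. We ask questions of the form "is $x\in A$?", and call the members of $\mathcal A_V$ consistent with the answers so far *candidates*. As long as some unasked point of $V$ lies in at most a fraction $\theta$ of the candidates, we ask about the first such point.

Let $S$ be the set of points for which the answer is yes. This set determines the whole run of the procedure. Each positive answer has conditional probability at most $\theta$, so the law $\pi$ of $S$ satisfies
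$$
\pi(S)\le\theta^{|S|}.\tag{7}
$$

When the procedure stops, every unasked point lies in more than a fraction $\theta$ of the candidates. Candidates have at most $d$ elements, so at most $d/\theta=v/K$ points remain unasked. The candidates have distinct intersections with these points, and the intersections belong to $\mathcal A$. Writing $H$ for Shannon entropy, we obtain
$$
\ln|\mathcal A_V|=H(S)+H(A\mid S)\le H(S)+G(v/K).
$$

It remains to bound $H(S)$. Every value of $S$ belongs to $\mathcal A$. A uniformly random $n$-element subset of $V$ contains it with probability at least $((n-d)/v)^{|S|}\ge\lambda^{|S|}$. Such a subset contains at most $e^g$ members of $\mathcal A$, so $\sum_S\lambda^{|S|}\le e^g$.

Define $\alpha\in(0,1)$ by $\theta^\alpha=\lambda$. Jensen's inequality and (7) give
$$
(1-\alpha)H(S)=\mathbb E\ln\pi(S)^{\alpha-1}\le\ln\sum_S\pi(S)^\alpha\le\ln\sum_S\lambda^{|S|}\le g.
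$$
Since $1-\alpha=\ln K/\ln(1/\theta)\ge(\ln K)/T$, this proves (6).

Starting from $v=N$, we reach $v\le n$ after $\lceil\ln(N/n)/\ln K\rceil\le T/\ln K$ applications of (6). Hence $G(N)\le g+9gT^2/t^2$. $\blacksquare$

**Corollary 8.** *For $d\le n\le N$,*
$$
\gamma(n)\gtrsim\left(\frac{\log(n/d)}{\log(N/d)}\right)^2\gamma(N).\tag{8}
$$
*Moreover, if $\mathbf s<\infty$, then $\gamma(n)\simeq\gamma(\mathbf s)$ for all $n\ge\mathbf s$.*

**Proof.** By Proposition 4 it suffices to prove both claims for $\Lambda$. A family attaining $\Lambda(N)$ has VC dimension at most $d$. Its traces have at most $64d$ elements, so there are at most $e^{\Lambda(n)}$ of them on any set of at most $n$ points. Theorem 7 and (5) give (8).

For the second claim we use the sample-splitting argument of [8, 19]. First, for every $m\ge0$,
$$
\mathcal E(m)\lesssim\Lambda(\mathbf s)\left(\frac1{m+1}+\frac1{\mathbf s}\right).
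$$
For $m<d$ this follows from $\mathcal E(m)\le1$, and for $d\le m\le\mathbf s$ from Proposition 4. For $m>\mathbf s$ we also use (8), which gives $\Lambda(m)\lesssim(1+\ln(m/\mathbf s))^2\Lambda(\mathbf s)\lesssim(m/\mathbf s)\Lambda(\mathbf s)$.

Now take a realizable sample of size $2n$. Form $\Delta_n$ from its first half and put $p=P_X(\Delta_n)$. Consistent classifiers err only inside $\Delta_n$. Given the first half, the number $\nu$ of remaining points that fall in $\Delta_n$ is binomial with parameters $n,p$. Given also $\nu$, these points form an i.i.d. sample from $P$ conditioned on $\Delta_n$. The expected largest risk of a consistent classifier is therefore at most
$$
\mathbb E\big[p\,\mathcal E(\nu)\big]\lesssim\Lambda(\mathbf s)\,\mathbb E\left[\frac p{\nu+1}+\frac p{\mathbf s}\right]\le\frac{2\Lambda(\mathbf s)}{n+1}.
$$
Here we used (4) and $\mathbb E[p/(\nu+1)\mid p]\le1/(n+1)$. Thus $\Lambda(\mathbf s)\le\Lambda(n)\le\Lambda(2n)\lesssim n\mathcal E(2n)\lesssim\Lambda(\mathbf s)$. $\blacksquare$

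## 5 All Possible Fixed Points

We now show that the restrictions found so far are the only ones.

**Definition 9.** A function $\psi:[1,\infty)\to\mathbb R$ is a *$d$-profile* if $\psi(t)$ is nondecreasing, $\psi(t)/t^2$ is nonincreasing, and $d\vee t\le\psi(t)\le dt$.

The two monotonicity conditions are preserved by pointwise minima and suprema. The following theorem is our main result.

**Theorem 10.** *Let $d\ge2$ be an integer and let $\mathbf s\in\{d,d+1,\dots,\infty\}$.*

*(a) For every class of VC dimension $d$ and star number $\mathbf s$ there is a $d$-profile $\psi$ such that*
$$
\gamma(n)\simeq\psi\Big(\log\frac{n\wedge\mathbf s}d\Big)\qquad\text{for all }n\ge d.\tag{9}
$$

*(b) For every $d$-profile $\psi$ there is a class of VC dimension exactly $d$ and star number exactly $\mathbf s$ that satisfies (9). It can be taken to be a down-closed family on $\mathbf s$ points, with $\ln\mathcal S_{\mathcal F}(n)\simeq\gamma(n)$ for $n\ge d$.*

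*Both parts also hold with $n\mathcal E(n)$ in place of $\gamma(n)$. For $h\in(0,1)$ they hold with $n\mathcal R_h(n)$ in place of $\gamma(n)$, with constants depending only on $h$.*

Here we identify a classifier with the set that it labels $1$. A profile is the upper envelope of the truncated parabolas $t\mapsto\psi(T)(1\wedge t^2/T^2)$. For part (b) we realize one such parabola at each scale, using the following graphs.

**Lemma 11.** *Let $r\ge1$ and $M\ge e^{4r}$ be integers. There is a graph on $M$ vertices with at least $M^{r/4}$ cliques of size $r$, in which any $v$ vertices contain at most*
$$
\exp\left(16r+\ln(e+v)+\frac{2r\ln^2(e+v)}{\ln M}\right)
$$
*cliques of all sizes, including the empty one.*

**Proof.** Include each edge independently with probability $p=M^{-1/r}\le e^{-4}$. Put $\delta(v)=16r\vee v\sqrt p$. Call the graph *good* if, for every $v\ge1$, every set of $v$ vertices induces average degree less than $\delta(v)$.

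A violation requires $v>16r$. A binomial variable with mean $\mu$ is at least $y\ge\mu$ with probability at most $(e\mu/y)^y$. Hence a fixed set of $v$ vertices is a violation with probability at most
$$
\left(\frac{evp}{\delta(v)}\right)^{v\delta(v)/2}\le p^{\,v\delta(v)/8}\le M^{-2v},
$$
where we used $e\sqrt p\le p^{1/4}$. The graph therefore fails to be good with probability at most $\sum_{v>16r}M^{-v}\le M^{-16r}$.

A fixed set of $r$ vertices is a clique with probability $M^{-(r-1)/2}$. So the expected number of such cliques, counted only when the graph is good, is at least
$$
\binom Mr\left(M^{-(r-1)/2}-M^{-16r}\right)\ge\frac{\sqrt M}2\left(\frac{\sqrt M}r\right)^r\ge M^{r/4}.
$$
Fix a good graph with at least this many cliques of size $r$.

Let $\kappa(v)$ be the largest number of cliques within a set of at most $v$ vertices. Delete the vertices of such a set one at a time, always taking one of minimum degree in what remains. A nonempty clique consists of its first deleted vertex and a clique among the at most $\delta(v)$ remaining neighbors of that vertex. Thus
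$$
\kappa(v)\le(1+v)\,\kappa(\delta(v)).
$$
For $v>16r$, at most $1+2r\ln v/\ln M$ iterations reduce the argument to $16r$. Since $\kappa(16r)\le2^{16r}$, the bound follows. $\blacksquare$

**Lemma 12.** *Let $\psi$ be a $d$-profile, let $N=2^id$ with an integer $i\ge6$, and put $T=\log(N/d)$. There is a down-closed family on $N$ points with the following properties.*

1. *Its members have at most $d$ elements.*
2. *It has at least $e^{\psi(T)/16}$ members.*
3. *For every $n\ge d$, it has at most $e^{C\psi(\log(n/d))}$ traces on any set of at most $n$ points, where $C$ is an absolute constant.*

**Proof.** Set
$$
D=\lfloor\psi(T)/T\rfloor\in[1,d],\qquad r=D\wedge\lfloor T/4\rfloor,\qquad b=\lfloor D/r\rfloor.
$$
Take $b$ disjoint copies of the graph of Lemma 11 with $M=2^i=e^T$. They use at most $N$ points. The family consists of all sets obtained by choosing a clique of size at most $r$ in each copy. Its members have at most $br\le d$ elements. Since $br\ge D/2\ge\psi(T)/(4T)$, it has at least $e^{Tbr/4}\ge e^{\psi(T)/16}$ members.

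Since $\psi$ is nondecreasing, it suffices to check the third property for $d\le n\le N$. Put $t=\log(n/d)\le T$. The functions $\ln(e+v)$ and $\ln^2(e+v)$ are increasing and concave for $v\ge0$. By Lemma 11 and Jensen's inequality, the logarithm of the number of traces is at most
$$
16br+bL+\frac{2brL^2}T,\qquad\text{where } L=\ln(e+n/b)\le t+\ln(e+d/b).
$$
We have $b\ln^2(e+d/b)\lesssim d$ and $r\le T$, so this expression is
$$
\lesssim\ d+bt+Dt^2/T.
$$
If $r=D$, then $bt=t$. Otherwise $r\ge T/8$, and $bt\le8Dt^2/T$. In both cases the bound is $\lesssim d+t+\psi(T)t^2/T^2\le3\psi(t)$. $\blacksquare$

**Proof of Theorem 10.** By Proposition 4 we may work with $\Lambda$ throughout.

(a) Write $T_N=\log(N/d)$ and define
$$
\psi_0(t)=\sup_{N\in\mathbb N,\ d\le N\le\mathbf s}\Lambda(N)\left(1\wedge\frac{t^2}{T_N^2}\right),
\qquad\psi(t)=dt\wedge\big(\psi_0(t)\vee d\vee t\big).
$$
Then $\psi$ is a $d$-profile. Let $d\le n\le\mathbf s$. The term $N=n$ gives $\psi_0(T_n)\ge\Lambda(n)$. At $t=T_n$ every other term is $\lesssim\Lambda(n)$, by monotonicity if $N<n$ and by (8) if $N>n$. Together with (5), this yields $\psi(T_n)\simeq\Lambda(n)$. The second claim of Corollary 8 covers $n>\mathbf s$.

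(b) Let $\mathcal X=[\mathbf s]$, or $\mathcal X=\mathbb N$ if $\mathbf s=\infty$. Put $N_i=2^id$. For every $i\ge6$ with $2N_i\le\mathbf s$, place the family of Lemma 12 on the block $\{N_i+1,\dots,2N_i\}$. Let $\mathcal F$ consist of the members of these families, all singletons, and all subsets of $[d]$.

This class is down-closed and its largest members have $d$ elements, so its VC dimension is $d$. The empty set and the singletons show that its star number is $\mathbf s$. Taking the empty set as the center gives $\Lambda(n)=\ln\mathcal S_{\mathcal F}(n)$. This function is constant for $n\ge\mathbf s$, so assume $d\le n\le\mathbf s$ and put $t=\log(n/d)$.

A set of $n$ points meets at most $n$ blocks. Hence
$$
\mathcal S_{\mathcal F}(n)\le2^d+n+ne^{C\psi(t)}.
$$
Since $\ln n\le d+t\le2\psi(t)$, we get $\Lambda(n)\lesssim\psi(t)$.

For the lower bound, if $n<128d$ then $\psi(t)\lesssim d\lesssim\Lambda(n)$. Otherwise choose $i\ge6$ with $2N_i\le n<4N_i$, and let $T=\log(N_i/d)$. Then $T\le t\le2T$, and block $i$ gives $\Lambda(n)\ge\psi(T)/16\ge\psi(t)/64$. $\blacksquare$

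## 6 Specific Classes and Consequences

The examples in [19] have fixed points that are, up to constants, concave in $\log(n/d)$. Our first example does not.

**Example 13.** Let $d\ge2$ and $M=\lceil e^{4d}\rceil$. Let $\mathcal F$ consist of the cliques of size at most $d$ in the graph of Lemma 11 with $r=d$. Then
$$
\gamma(n)\simeq d+\log^2n\qquad\text{for }d\le n\le M.
$$
Indeed, Lemma 11 gives the upper bound and also $\gamma(M)\gtrsim d^2$. Inequality (8) then gives $\gamma(n)\gtrsim\log^2(n/d)$, and we always have $\gamma(n)\gtrsim d\gtrsim\log^2d$.

For this class ERM has the optimal realizable rate $d/n$ as long as $\log n\lesssim\sqrt d$. At $n=M$ it has the worst possible rate $d\log(n/d)/n$. Comparing these two sample sizes shows that the exponent in (8) cannot be lowered.

Next we ask whether the upper bound in (1) could be made tight by adding parameters to $d$ and $\mathbf s$.

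**Corollary 14.** *Fix $d\ge2$. Suppose that $\gamma(n,\mathcal F)\le B(n,\vartheta(\mathcal F))$ for all $n\ge d$ and all classes $\mathcal F$ of VC dimension $d$ on $\mathbb N$. Assume one of the following.*

1. *The map $\vartheta$ takes countably many values.*
2. *The map $\vartheta=(\vartheta_1,\dots,\vartheta_k)$ takes values in $[-\infty,\infty]^k$, each $\vartheta_a$ is nondecreasing under inclusion of classes, and $B(n,\cdot)$ is nondecreasing in each coordinate.*

*Then for some such class and infinitely many $n$,*
$$
B(n,\vartheta(\mathcal F))\gtrsim d\log(n/d)\qquad\text{and}\qquad\gamma(n,\mathcal F)\lesssim\log(n/d).
$$

The first case covers every finite list of dimensions with values in $\mathbb N\cup\{\infty\}$. The second allows real parameters such as the VC density. In both cases the full factor $d$ in (1) remains.

**Proof.** Put $T_j=d^j$ and $n_j=\lceil de^{T_j}\rceil$ for $j\ge1$. For an infinite set $J$ of positive integers, let $\mathcal F_J$ be the class of Theorem 10(b) with $\mathbf s=\infty$ and profile
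$$
\psi_J(t)=d\vee t\vee\sup_{j\in J}dT_j\left(1\wedge\frac{t^2}{T_j^2}\right).
$$
We have $\psi_J(T_j)=dT_j$ for $j\in J$, and $\psi_J(T_j)=T_j$ for $j\notin J$. Also $\gamma(n_j,\mathcal F_J)\simeq\psi_J(T_j)$.

In the first case, take uncountably many infinite sets with pairwise finite intersections. Two of them, $J$ and $J'$, satisfy $\vartheta(\mathcal F_J)=\vartheta(\mathcal F_{J'})$. The class $\mathcal F_{J'}$ has the stated property at $n_j$ for every $j\in J\setminus J'$.

In the second case, take disjoint infinite sets $J_0,\dots,J_k$ and put $\mathcal G_i=\bigcup_{l\ne i}\mathcal F_{J_l}$. These classes have VC dimension $d$. For each $a\in[k]$, choose an index $i(a)$ minimizing $\vartheta_a(\mathcal G_i)$. Some index $i$ is never chosen. For this index and every $a$,
$$
\vartheta_a(\mathcal F_{J_i})\le\vartheta_a(\mathcal G_{i(a)})\le\vartheta_a(\mathcal G_i).
$$
For $j\in J_i$ it follows that $B(n_j,\vartheta(\mathcal G_i))\ge\gamma(n_j,\mathcal F_{J_i})\gtrsim dT_j$. On the other hand, $\gamma(n_j,\mathcal G_i)\lesssim\ln\mathcal S_{\mathcal G_i}(n_j)\lesssim\ln k+T_j$, which is $\lesssim T_j$ for large $j$. $\blacksquare$

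Our last consequence is combinatorial. Let $\operatorname{Tr}(N,M,n)$ be the largest number of traces that every family of $M$ subsets of $[N]$ is guaranteed to have on some set of $n$ points.

**Corollary 15.** *Let $N<M\le2^N$, and let $D$ be the least integer with $\sum_{j\le D}\binom Nj\ge M$. For $D\le n\le N$,*
$$
\ln\operatorname{Tr}(N,M,n)\ \simeq\ D+\log n+D\,\frac{\log^2(n/D)}{\log(N/D)}.
$$

For $n\le D$, the Sauer–Shelah lemma already gives $\operatorname{Tr}(N,M,n)=2^n$.

**Proof.** Put $t=\log(n/D)$ and $T=\log(N/D)$. The definition of $D$ and the assumption $M>N$ give $\ln M\simeq DT$.

Consider a family of $M$ sets. Its VC dimension is some $d\ge D$. Let $e^g$ be its largest number of traces on $n$ points. By Bondy's theorem [4], any $n+1$ distinct sets are separated by at most $n$ points, so $g\gtrsim\log n$. If $d\ge n$, then $g=n\ln2\gtrsim Dt^2$. Otherwise $g\ge d\ln2$, and Theorem 7 gives $g\gtrsim D\log^2(n/d)/T$. The lower bound follows because
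$$
t^2\lesssim\log^2(n/d)+\log^2(d/D)\qquad\text{and}\qquad D\log^2(d/D)\lesssim d.
$$

For the upper bound let $d=C_0D$, where $C_0$ is a large absolute integer. If $n<d$, the trivial bound $2^n$ suffices. Otherwise put $T'=\log(N/d)\ge T/(1+\ln C_0)$. Apply Theorem 10(b) with $\mathbf s=N$ and
$$
\psi(u)=d\vee u\vee d\big(u\wedge u^2/T'\big).
$$
The resulting class satisfies $\ln|\mathcal F|\gtrsim dT'$, so it has at least $M$ members if $C_0$ is large enough. It also satisfies $\ln\mathcal S_{\mathcal F}(n)\lesssim D+t+Dt^2/T$. Keep any $M$ of its members. $\blacksquare$

## 7 Discussion and Open Problems

The closest combinatorial work known to us concerns growth functions. Bukh and Goaoc [6] study what one value of a growth function implies about its polynomial degree as $N\to\infty$. Their examples, like ours, are random simplicial complexes. Alon, Moshkovitz and Solomon [2] find the exponent of $\operatorname{Tr}(N,M,n)$ when $M$ is polynomial and $n$ is linear in $N$, and they describe the general estimation problem as open. Corollary 15 is less precise in their range, but it gives the order of the logarithm for all $n$ and all $M>N$.

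On the statistical side, Theorem 10 marks the limit of bounds like (1). Up to constants, every valid relation among $d$, $\mathbf s$ and the values $\gamma(n)$ for $n\ge d$ follows from Definition 9 and (9). By Corollary 8, the values at the sample sizes $d\cdot2^{2^i}$ determine the whole curve up to a constant factor. By Corollary 14, no finite list of integer parameters does so.

Several questions remain.

1. Our results hold up to constant factors. Which functions occur as $n\mathcal E(n)$ up to a factor $1+o(1)$ for a given VC dimension?
2. For the classes in Theorem 10(b), the fixed point and the logarithm of the growth function have the same order. Which pairs $(\gamma(n),\ln\mathcal S_{\mathcal F}(n))$ can occur together in general?
3. Example 13 uses a random graph. Is there an explicit or geometric class with the same quadratic behavior?
4. We have considered the worst empirical risk minimizer. Which curves are possible for the best one?

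## Appendix A. Proofs

The first proof is Haussler's packing argument [10], localized as in [16].

**Proof of Lemma 5.** Put $\gamma=\gamma^{\rm loc}_{h,h}(n)$. By (5) we may assume $\gamma\ge16d$. Choose $x_1,\dots,x_n$, a center $f_0$, a number $\varepsilon\ge\gamma$ and a packing $\mathcal G$ as in Definition 1, with $h\gamma\le\log|\mathcal G|$. Draw $m=\lfloor16dn/\varepsilon\rfloor\le n$ points independently and uniformly from the list $x_1,\dots,x_n$.

The one-inclusion algorithm [11] is a deterministic learner with expected risk at most $d/(m+1)$ in the realizable case. Fix $f\in\mathcal G$ and label the drawn points by $f$. The expected Hamming distance between the output and $f$ is at most $nd/(m+1)\le\varepsilon/16$. The expected number of draws at which $f\ne f_0$ is at most $16d/h$.

By Markov's inequality, with probability at least $1/2$ the first quantity is less than $\varepsilon/4$ and the second is at most $64d/h$. So for some choice of the drawn points, both properties hold for at least half of $\mathcal G$. These classifiers label the drawn points differently, since two with the same labels would be at distance less than $\varepsilon/2$. Hence $|\mathcal G|\le2\exp(\Lambda_{64d/h}(n))$. $\blacksquare$

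The second proof builds a marginal distribution from random weights. Random weights were used to estimate the cardinality of a set family in [3]. In the realizable case we also resample from a posterior, as in [15].

**Proof of Lemma 6.** *The family.* Take a set $\{x_1,\dots,x_m\}$ with $m\le n$ and a center attaining $\Lambda_k(n)$. Choose one classifier for each set counted in Definition 3. At least half of these classifiers give $x_1$ the same label. Keep those, take one of them as a new center $f_0$, and put $x_{m+1}=\dots=x_n=x_1$.

We obtain a family $\mathcal A$ of subsets of $[n]$, each of size at most $2k$, with
$$
G:=\ln|\mathcal A|\ge\Lambda_k(n)-1.
$$
For each $A\in\mathcal A$ there is $f_A\in\mathcal F$ with $A=\{i:f_A(x_i)\ne f_0(x_i)\}$. Since $G\le n$, we may assume $n\ge4k$.

Put $\beta=h\ln\frac{1+h}{1-h}$ in the noisy case and $\beta=2$ in the realizable case. Let $c=1/(2+2\beta)$.

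*The weights.* Let $A$ be uniform on $\mathcal A$, and put $p_i=\mathbb P(i\in A\mid A\cap[i-1])$. The chain rule for probabilities gives $\sum_{i\in A}\ln(1/p_i)\le G$ for every value of $A$. Let $\xi_1,\dots,\xi_n$ be i.i.d. and independent of $A$, with $\mathbb P(\xi_i=u)=2^{-u}$ for integers $u\ge1$. Define
$$
w_i=\begin{cases}1+\lfloor c\ln(1/p_i)\rfloor,&i\in A,\\ \xi_i,&i\notin A.\end{cases}
$$
Write $w(B)=\sum_{i\in B}w_i$ and $W=w([n])$. Then
$$
w(A)\le2k+cG,\qquad n\le W\le n+\sum_i\xi_i.
$$
Each $\xi_i$ has mean $2$ and variance $2$. Applying $(y-n)_+\le y^2/(4n)$ to $y=\sum_i\xi_i-2n$ gives
$$
\mathbb E(W-4n)_+\le1/2.\tag{10}
$$

*The samples.* Given $(A,w)$, we draw $n$ independent examples.

- In the noisy case, index $i$ has probability $w_i/W$. The example is $x_i$ with label $f_A(x_i)$, flipped with probability $(1-h)/2$.
- In the realizable case, we condition this law of the index on $i\notin A$ and do not flip the label. All observed labels then agree with $f_0$.

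These distributions lie in $\mathcal P(h,\mathcal F)$ and $\mathcal P(1,\mathcal F)$, respectively. Let $O$ consist of $w$, the sampled indices and their labels.

*An upper bound on information.* Compare the law of $O$ given $A$ with the law obtained by using the empty set in place of $A$, that is, the weights $\xi_i$ and the classifier $f_0$. The weights contribute $w(A)\ln2$ to the Kullback–Leibler divergence. Given the weights, the noisy sample contributes $n\beta w(A)/W\le\beta w(A)$. The realizable sample contributes
$$
n\ln\frac W{W-w(A)}\le\frac{n\,w(A)}{W-w(A)}\le2w(A),
$$
because $W-w(A)\ge n-2k\ge n/2$. In both cases the mutual information satisfies
$$
I(A;O)\le(1+\beta)(2k+cG)=2(1+\beta)k+G/2.
$$
Let $B$ be any random subset of $[n]$ that is conditionally independent of $A$ given $O$. By data processing,
$$
H(A\mid B)\ge G/2-2(1+\beta)k.\tag{11}
$$

*An upper bound on entropy.* Put $q_i=1/2$ for $i\in B$, and $q_i=p_i/2$ otherwise. Then $q_i$ is a function of $B$ and $A\cap[i-1]$. The chain rule and the bound of entropy by cross-entropy give
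$$
H(A\mid B)\le\mathbb E\left[\sum_{i\in A}\ln\frac1{q_i}+\sum_{i\notin A}\ln\frac1{1-q_i}\right].
$$
The first sum is at most $2k+w(A\setminus B)/c$, since $w_i\ge c\ln(1/p_i)$ on $A$. The second is at most $|B\setminus A|+\sum_ip_i$, since $\ln\frac1{1-q}\le2q$ for $0\le q\le1/2$. All weights are at least $1$, and $\mathbb E\sum_ip_i=\mathbb E|A|\le2k$. Therefore
$$
H(A\mid B)\le4k+\frac1c\,\mathbb E\,w(A\triangle B).\tag{12}
$$
Finally, $w(A\triangle B)\le4n\,w(A\triangle B)/W+(W-4n)_+$. Combining (10), (11) and (12), we obtain
$$
G\lesssim(1+\beta)\left(k+n\,\mathbb E\frac{w(A\triangle B)}W\right).\tag{13}
$$

*Conclusion.* In the noisy case, take any learner $\tilde f$ and let $B=\{i:\tilde f(x_i)\ne f_0(x_i)\}$. Its excess risk equals $h\,w(A\triangle B)/W$. The average over $(A,w)$ is at most the supremum over $\mathcal P(h,\mathcal F)$, so (13) gives $G\lesssim_h k+n\mathcal R_h(n)$.

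In the realizable case, let $B$ be a conditionally independent copy of $A$ given $O$. Almost surely $B$ contains no sampled index, so $f_B$ is consistent with the sample. Its risk is
$$
\frac{w(B\setminus A)}{W-w(A)}\ge\frac{w(B\setminus A)}W.
$$
The sets $A$ and $B$ are exchangeable given $O$, and $O$ includes $w$. Hence
$$
\mathbb E\frac{w(A\triangle B)}W=2\,\mathbb E\frac{w(B\setminus A)}W\le2\mathcal E(n),
$$
and (13) gives $G\lesssim k+n\mathcal E(n)$. $\blacksquare$
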